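\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{Real-Time Constraint-Coupled Distributed Optimization:\\
Order-Optimal Competitive Ratios\\ by Relaxation and Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a network of agents whose nonnegative convex costs, compact convex local sets and Lipschitz convex coupling constraints may change at every sampling time. Agents pay a norm for changing their decisions, and they exchange one message with each neighbor per sampling time. Their cost is compared with that of a centralized planner that knows the whole future. The network, but not the planner, may freely exceed each coupling constraint by a fraction $\eps$ of a given bound on its range. When there are no forecasts and further violation is penalized at rate $M$, we give a distributed algorithm with competitive ratio $O(n(1+MGD)/\eps)$. Here $n$ is the local dimension, $G$ the Lipschitz constant and $D$ the graph diameter. When the instantaneous problems are feasible with a known cost bound, local forecasts over $\widetilde O(D/\eps^2)$ steps allow the algorithm to respect the tolerance at all times, with ratio $O(n/\eps)$. Neither ratio depends on the number of agents, the number of constraints or the length of the run. For $\eps\le1/8$, both are optimal up to absolute constants, in the worst case over local norms, on every connected graph with at least $4/\eps^2$ nodes. With $\eps=0$ the ratio must grow with the number of agents. The upper bounds extend to finite-state agents with nonconvex data, in expectation and up to an additive constant.
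\end{abstract}

\section{Introduction}

In a constraint-coupled problem each agent of a network owns a decision variable, a cost and a local constraint, and all agents share some resources. Notarnicola and Notarstefano~\cite{rsdd} solved such problems by relaxing the coupling constraint, penalizing its violation at a rate $M$, and dualizing twice. Their motivation is distributed Model Predictive Control (MPC), and they stress that each computation involves only a local variable. They also observe that their algorithm can be left running while the data change, since each change starts a new transient.

In a control loop, however, the data may change at every sampling time, so that no transient ever ends. Moving an actuator has a cost, and news of a change crosses the network at finite speed. The relevant quantity is then the cost accumulated in closed loop. We ask how close this cost can be to that of a centralized planner that knows all future data, and whether the answer is governed by the local dimension or by the size of the network. The worst-case quotient of the two costs is called the \emph{competitive ratio}.

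Distributed online methods for coupled constraints, e.g., \cite{li,yi}, bound regret and accumulated violation by functions that grow with the length of the run, and they do not charge for changing decisions. Feasibility and stability of distributed MPC under finitely many dual iterations are studied in~\cite{giselsson,kohler} for regulation problems. Competitive decentralized algorithms are given in~\cite{lin,bhuyan}. They assume strongly convex costs, and their agents are coupled through costs on the edges rather than through shared resources.

The centralized version of our question is known as convex function chasing. In dimension $d$ the ratio $O(d)$ is achievable~\cite{sellke,argue}, and a linear ratio is necessary in every norm~\cite{christianson}. For $N$ agents of dimension $n$, this general theory gives $O(Nn)$ and requires all data to be available in one place. Better centralized bounds are known for scalar variables. The ratio $O(\log N)$ is obtained in~\cite{bansal} for the allocation of one fixed resource. The closest work to ours is~\cite{positive}, which treats linear packing and covering constraints without operating costs. It obtains $O(\eps^{-1}\log(N/\eps))$ when constraints may be violated by a factor $1+\eps$, and shows that the factor $1/\eps$ is nearly necessary. For covering constraints that tolerance can be finer than ours, so neither result contains the other.

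The contributions of this paper are the following. They concern general convex agents, any number of time-varying Lipschitz coupling constraints with tolerance $\eps$, and one communication round per sampling time.
\begin{enumerate}
\item Without forecasts, we achieve the ratio $O(n(1+MGD)/\eps)$ for the online version of the penalized problem of~\cite{rsdd}.
\item If the instantaneous problems are feasible with a known cost bound, forecasts of length $\widetilde O(D/\eps^2)$ remove the effect of the network. The tolerance then holds at every time and the ratio is $O(n/\eps)$.
\item Both ratios are optimal up to constants, in the worst case over local norms, on \emph{every} connected graph with $N\ge4/\eps^2$, for $\eps\le1/8$. Thus the topology matters only through its diameter. The lower bounds allow randomization and messages of any size. They also show that forecasts of length $\Omega(D)$ are needed to respect the tolerance.
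\item For agents with at most $Q$ states and nonconvex data, the upper bounds hold in expectation and up to an additive constant, with $\log^2Q$ in place of $n$.
\end{enumerate}
To our knowledge, these are the first competitive ratios independent of $N$ for general convex agents with time-varying coupling constraints, even among centralized algorithms.

The method composes single-agent online algorithms through prices. It relies on a refined property of the algorithms in~\cite{sellke,coester}: their operating cost is at most the offline total cost, with constant exactly one. The price update is a multiplicative weights rule in the spirit of~\cite{pst}, and running a cascade of copies of an online algorithm is an idea from online boosting~\cite{boost,boostcontrol}. The lower bound builds on the use of many sign vectors in~\cite{nested,positive}.

Section~\ref{sec:setup} presents the set-up, the algorithm and the main theorems. Section~\ref{sec:local} analyzes the local routine and the prices. Section~\ref{sec:proofs} proves the upper and lower bounds. Section~\ref{sec:grid} treats microgrids with discrete units.

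\section{Distributed Set-up and Online Algorithm}
\label{sec:setup}

\subsection{Time-Varying Constraint-Coupled Set-up}

Consider $N\ge2$ agents on a connected undirected graph of diameter $D$. Agent $i$ has a compact convex set $Y_i\subset\real^{n_i}$ with $n_i\le n$, an initial state $x_i^0\in Y_i$, and a norm. The norm may differ between agents but is always written $\|\cdot\|$. Let $\delta_i$ be the diameter of $Y_i$. At each time $t\in\{1,\ldots,T\}$ the agent has private data
\[
X_i^t\subseteq Y_i,\qquad f_i^t:Y_i\to[0,\infty),\qquad g_i^t:Y_i\to\real^S .
\]
They define the instantaneous problem
\begin{equation}
\min_{x_i\in X_i^t}\ \sum_{i=1}^N f_i^t(x_i)\qquad\text{subj. to}\qquad\sum_{i=1}^N g_i^t(x_i)\preceq0 .
\label{eq:static}
\end{equation}
No relation is assumed between the data at different times. We write $g_{is}^t$ for the components of $g_i^t$, and $\osc g_{is}^t=\max_{Y_i}g_{is}^t-\min_{Y_i}g_{is}^t$.

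\begin{assumption}\label{ass:convex}
Each $X_i^t$ is nonempty, closed and convex. Each $f_i^t$ and $g_{is}^t$ is convex and continuous.
\end{assumption}

\begin{assumption}\label{ass:scale}
Each $g_{is}^t$ is $G$-Lipschitz, with $G>0$, and $\sum_i\osc g_{is}^t\le1$ for all $s$ and $t$.
\end{assumption}

The second condition is a choice of units. It makes a tolerance $\eps$ a fraction of a common bound on the ranges of the constraints.

A \emph{trajectory} $x$ consists of points $x_i^t\in X_i^t$ and starts from the given initial states. Its cost and its violation at time $t$ are
\[
J(x)=\sum_{t=1}^T\sum_{i=1}^N\Big(f_i^t(x_i^t)+\|x_i^t-x_i^{t-1}\|\Big),\qquad
v^t(x)=\Big[\max_s\sum_{i=1}^N g_{is}^t(x_i^t)\Big]^+ .
\]
We call the two parts of $J$ the \emph{operating cost} and the \emph{movement}. For $M>0$, the relaxed cost with tolerance $\eps$ is
\[
J_{M,\eps}(x)=J(x)+M\sum_{t=1}^T\big[v^t(x)-\eps\big]^+ .
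\]
For $\eps=0$ the penalty is the one used in~\cite{rsdd}. The planner receives no tolerance, and its optimal costs are
\[
J_M^\star=\min_z J_{M,0}(z),\qquad
J^\star=\min\{J(z): v^t(z)=0\text{ for all }t\}\ \ge J_M^\star .
\]
The next assumption is needed only when the tolerance must hold at all times.

\begin{assumption}\label{ass:feas}
For every $t$, problem~\eqref{eq:static} is feasible, and its optimal cost plus $\sum_i\delta_i$ is at most a known number $\Phi$.
\end{assumption}

A \emph{policy with horizon} $w\ge0$ works as follows. At step $t$, agent $i$ knows its own data up to time $t+w$ and the messages sent to it at earlier steps. It chooses $x_i^t\in X_i^t$ and then sends one message to each neighbor. The steps $t=1-w,\ldots,0$ serve only for communication. The final time $T$ need not be known.

\subsection{Delayed Tolls and Cascaded Prices}

We call our algorithm Delayed Tolls and Cascaded Prices (DTCP). Each agent runs $K$ copies of a local online routine, defined in Section~\ref{sec:routine}. For each time $t$, copy $k$ receives a request $(X_i^t,c_i^{t,k})$, where $c_i^{t,k}$ is a cost function, and returns a point $x_i^{t,k}\in X_i^t$. The network computes the totals
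\[
r^{t,k}=\sum_{i=1}^N g_i^t(x_i^{t,k})\in\real^S ,
\]
which reach all agents after $\tau=2D$ steps. Let $v^{t,k}=\max_s r_s^{t,k}$. We say that $(t,k)$ is \emph{flagged} if $v^{t,k}>\eps/2$.

A total is used in two ways. If it is flagged, the copy that produced it pays a \emph{toll} on the violated constraint $\tau$ steps later, even though that constraint may no longer be in force. The total also determines the \emph{price} that the next copy faces for the same time $t$. Earlier copies work further ahead on the forecast, so this price arrives when it is needed.

Formally, let $\eps\in(0,1]$ and $\eta>0$, and set
\begin{equation}
\beta=n+3,\qquad \bar\eta=\frac{\eps}{8\beta G\tau},\qquad \gamma=\frac{\eps}{9},\qquad \pi=\frac{\gamma\eta\eps}{8S}.
\label{eq:param}
\end{equation}
If $(t,k)$ is flagged, the toll vector is $q^{t,k}=\eta e_s$, where $s$ is the first index attaining $v^{t,k}$ and $e_s$ is the $s$-th unit vector. Otherwise $q^{t,k}=0$. Let
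\[
a_s^{t,k}=\max\{r_s^{t,k},-1\}-\eps/2 .
\]
The prices start from $p^{t,1}=0$ and obey
\begin{equation}
p_s^{t,k+1}=
\begin{cases}
0, & p^{t,k}=0\text{ and }(t,k)\text{ is not flagged},\\
\pi, & p^{t,k}=0\text{ and }(t,k)\text{ is flagged},\\
p_s^{t,k}\,(1+\gamma a_s^{t,k}), & p^{t,k}\ne0 .
\end{cases}
\label{eq:price}
\end{equation}
Since $\gamma a_s^{t,k}\ge-1/6$, positive prices remain positive. With $\hat g_{is}^t=g_{is}^t-\min_{Y_i}g_{is}^t$, the requested cost is
\begin{equation}
c_i^{t,k}=f_i^t+(p^{t,k})^\top\hat g_i^t+(q^{t-\tau,k})^\top\hat g_i^{t-\tau},
\label{eq:request}
\end{equation}
where the last term is absent for $t\le\tau$. This function is convex and nonnegative on $Y_i$.

\begin{algorithm}
\renewcommand{\thealgorithm}{}
\floatname{algorithm}{Distributed Algorithm}
\caption{DTCP (agent $i$, step $t$)}
\begin{algorithmic}[0]
\State \textbf{Gather} the totals of the reports made at step $t-\tau$
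\For{each $k\in\{1,\ldots,K\}$ such that $u=t+(K-k)\tau$ lies in $\{1,\ldots,T\}$}
\State \textbf{Update} $q^{u-\tau,k}$ and $p^{u,k}$
\State \textbf{Compute} $x_i^{u,k}$ by giving the request $(X_i^u,c_i^{u,k})$ to copy $k$
\State \textbf{Report} $g_i^u(x_i^{u,k})$
\EndFor
\State \textbf{Apply} $x_i^t=\frac1K\sum_{k=1}^K x_i^{t,k}$ if $t\ge1$
\end{algorithmic}
\end{algorithm}

Reports are summed in a pipeline on a fixed breadth-first spanning tree. For the reports of step $t$, a node at depth $d\ge1$ sends its subtree sum to its parent at step $t+D-d$. The root sends the total down at step $t+D$, so every agent has it by step $t+\tau$. Hence DTCP has horizon $(K-1)\tau$, and each message contains $KS$ numbers.

We now state the main results. The first uses no forecast and one vector of $\real^S$ per message.

\begin{theorem}\label{thm:realtime}
Let Assumptions~\ref{ass:convex} and~\ref{ass:scale} hold, and let $\eps\in(0,1]$ and $M>0$. With $K=1$ and $\eta=\min\{M,\bar\eta\}$, DTCP has horizon $0$ and satisfies
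\[
J_{M,\eps}(x)\le\frac{(n+3)(7+40MGD)}{\eps}\,J_M^\star .
\]
Its operating cost is at most $(1+\eps/4)J_M^\star$.
\end{theorem}

\begin{theorem}\label{thm:mpc}
Let Assumptions~\ref{ass:convex}--\ref{ass:feas} hold and let $\eps\in(0,1]$. Set
\[
\eta=\bar\eta,\qquad
\Gamma=\frac{144\,S}{\eps^3}\Big(1+\frac{16\beta GD\Phi}{\eps}\Big),\qquad
K=\Big\lceil\frac{40\ln\Gamma}{\eps^2}\Big\rceil .
\]
Then DTCP has horizon $2D(K-1)$ and satisfies
\[
v^t(x)\le\eps\ \text{ for all }t,\qquad J(x)\le\frac{7(n+3)}{\eps}\,J^\star .
\]
Its operating cost is at most $(1+\eps/4)J^\star$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix any connected graph with $N\ge200$ nodes. Fix $\eps\in[0,1/8]$, $G,M>0$, and integers $n\ge1$ and $w\ge0$. Let
\[
L=\big\lfloor\min\{N/200,\ 1/(64\eps^2)\}\big\rfloor ,
\]
with $1/0=\infty$. Consider any policy with horizon $w$, possibly randomized and with messages of any size. There is an instance satisfying Assumptions~\ref{ass:convex}--\ref{ass:feas} such that $J^\star>0$ and
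\[
\E\,J_{M,\eps}(x)\ \ge\ \frac{n\sqrt L}{4}\,\max\big\{1,\ MG(\lceil D/2\rceil-w)\big\}\,J^\star .
\]
The instance has zero operating costs, two affine coupling constraints, scaled maximum norms and $\Phi=1/G$. Moreover, if $w<\lceil D/2\rceil$, no policy guarantees $v^t(x)\le\eps$ at all times on all such instances.
\end{theorem}

The proofs are in Section~\ref{sec:proofs}. If $0<\eps\le1/8$ and $N\ge4/\eps^2$, then $\sqrt L/4\ge1/(46\eps)$. In this range the best competitive ratio without forecasts is therefore
\[
\Theta\big(n(1+MGD)/\eps\big)
\]
on every graph. A policy that always respects the tolerance has $J=J_{M,\eps}$. Hence no finite horizon improves the ratio of Theorem~\ref{thm:mpc} by more than a constant factor.

\begin{remark}[Exact feasibility]
Suppose one agent adds $\eps$ to all components of its $g_i^t$, and the tightened problems satisfy Assumption~\ref{ass:feas}. Theorem~\ref{thm:mpc} then gives a trajectory that satisfies the original constraints exactly. It is compared with a planner that keeps a reserve $\eps$.
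\end{remark}

\begin{remark}[Other networks]
The upper bounds use the graph only to deliver the totals within $\tau$ steps. They hold, with $\tau$ in place of $2D$, for any protocol that does so, for instance flooding over a time-varying digraph. An agent that leaves the problem but still relays messages is modeled by $X_i^t=Y_i$, $f_i^t=0$ and $g_i^t=0$.
\end{remark}

\section{Algorithm Analysis: Local Routine and Prices}
\label{sec:local}

\subsection{The Local Routine}
\label{sec:routine}

We use Sellke's theorem on the functional Steiner point.

\begin{proposition}[\cite{sellke}]\label{prop:sellke}
Let $E$ be a normed space of dimension $d$ and let $y^0\in E$. There is a deterministic rule that maps convex functions $\varphi^1,\ldots,\varphi^t:E\to[0,\infty)$ to a point $y^t$ and has the following property. For every finite sequence $z^0=y^0,z^1,z^2,\ldots$ in $E$, with $W=\sum_t\big(\varphi^t(z^t)+\|z^t-z^{t-1}\|\big)$,
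\[
\sum_t\varphi^t(y^t)\le W,\qquad \sum_t\|y^t-y^{t-1}\|\le(d+1)W .
\]
\end{proposition}

The local routine of agent $i$ starts this rule at $y^0=x^0=x_i^0$. Given a request $(X^t,c^t)$, it passes to the rule the function
\begin{equation}
\varphi^t(y)=\min_{x\in X^t}\big(c^t(x)+\|x-y\|\big),
\label{eq:envelope}
\end{equation}
which is finite, nonnegative and convex. It returns a minimizer $x^t$ of~\eqref{eq:envelope} at $y=y^t$.

\begin{lemma}\label{lem:local}
Let $z^0=x^0$ and $z^t\in X^t$, and put $C=\sum_t\big(c^t(z^t)+\|z^t-z^{t-1}\|\big)$. Then
\begin{equation}
\sum_t c^t(x^t)\le C,\qquad \sum_t\|x^t-x^{t-1}\|\le\beta C .
\label{eq:cumulative}
\end{equation}
Moreover, for each $t$ and each $z\in X^t$,
\begin{equation}
c^t(x^t)\le c^t(z)+\delta_i .
\label{eq:onestep}
\end{equation}
\end{lemma}

\begin{proof}
Since $\varphi^t\le c^t$ on $X^t$, Proposition~\ref{prop:sellke} gives
\[
\sum_t\big(c^t(x^t)+\|x^t-y^t\|\big)=\sum_t\varphi^t(y^t)\le C .
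\]
This proves the first bound. The movement of $x$ is at most that of $y$ plus $2\sum_t\|x^t-y^t\|$, hence at most $(n+1)C+2C=\beta C$. Finally, minimality of $x^t$ gives
\[
c^t(x^t)\le c^t(z)+\|z-y^t\|-\|x^t-y^t\|\le c^t(z)+\|z-x^t\|,
\]
and both $z$ and $x^t$ lie in $Y_i$.
\end{proof}

The constant one in the first bound of~\eqref{eq:cumulative} is what the analysis needs. It allows the payments of the planner to be subtracted from those of the agents, which leaves only the excess use of resources.

\subsection{The Price Cascade}

Let $(z_1,\ldots,z_N)$ be feasible for~\eqref{eq:static} at time $t$. The sum $\sum_i\big(\hat g_{is}^t(x_i^{t,k})-\hat g_{is}^t(z_i)\big)$ is at least $r_s^{t,k}$ by feasibility, and at least $-1$ by Assumption~\ref{ass:scale}. Therefore
\begin{equation}
(p^{t,k})^\top\sum_i\big(\hat g_i^t(x_i^{t,k})-\hat g_i^t(z_i)\big)\ \ge\ (p^{t,k})^\top a^{t,k}+\frac\eps2\|p^{t,k}\|_1 .
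\label{eq:excess}
\end{equation}
Also, whenever $p^{t,k}\ne0$, rule~\eqref{eq:price} gives
\begin{equation}
\|p^{t,k+1}\|_1=\|p^{t,k}\|_1+\gamma\,(p^{t,k})^\top a^{t,k}.
\label{eq:mass}
\end{equation}
The next lemma plays the role of complementary slackness.

\begin{lemma}\label{lem:slack}
For every $t$,
\[
\sum_{k=1}^K(p^{t,k})^\top a^{t,k}\ \ge\ -\frac\eta4\sum_{k:\,(t,k)\text{ flagged}}v^{t,k}.
\]
\end{lemma}

\begin{proof}
If no pair $(t,k)$ is flagged, both sides vanish. Otherwise, by~\eqref{eq:mass}, the left side telescopes to
\[
\big(\|p^{t,K+1}\|_1-S\pi\big)/\gamma\ \ge\ -\eta\eps/8 .
\]
Any flagged pair has $v^{t,k}>\eps/2$, which gives the claim.
\end{proof}

\begin{lemma}\label{lem:feas}
Under the hypotheses of Theorem~\ref{thm:mpc}, $\frac1K\sum_{k=1}^K r_s^{t,k}\le\eps$ for all $s$ and $t$.
\end{lemma}

\begin{proof}
Fix $t$ and drop it from the notation. If no copy is flagged, the claim is immediate. Otherwise let $k_0$ be the first flagged copy, and let $z$ solve~\eqref{eq:static}.

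We first bound the prices. Sum~\eqref{eq:onestep} over the agents. The operating costs and tolls at $x^k$ are nonnegative, and the tolls at $z$ total at most $\eta$. So the left side of~\eqref{eq:excess} is at most $\Phi+\eta$. By~\eqref{eq:mass}, for $k>k_0$,
\[
\|p^{k+1}\|_1\le(1-\gamma\eps/2)\|p^k\|_1+\gamma(\Phi+\eta).
\]
Since $\|p^{k_0+1}\|_1=S\pi\le2(\Phi+\eta)/\eps$, induction gives $\|p^{K+1}\|_1\le2(\Phi+\eta)/\eps$. As $\pi=\eta\eps^2/(72S)$ and $\eta=\eps/(16\beta GD)$, this yields $p_s^{K+1}/\pi\le\Gamma$.

Feasibility and Assumption~\ref{ass:scale} give $r_s^k\le1$, so $-3/2\le a_s^k\le1$. Using $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we obtain
\[
\ln\Gamma\ \ge\sum_{k>k_0}\ln(1+\gamma a_s^k)\ \ge\ \gamma\sum_{k>k_0}a_s^k-\frac94\gamma^2K .
\]
For $k<k_0$ we have $a_s^k\le0$. Hence
\[
\sum_{k=1}^K a_s^k\le1+\frac{9\ln\Gamma}{\eps}+\frac{\eps K}4\le\frac{10\ln\Gamma}{\eps}+\frac{\eps K}4\le\frac{\eps K}2 .
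\]
The claim follows from $r_s^k\le a_s^k+\eps/2$.
\end{proof}

\section{Algorithm Analysis: Competitive Ratios}
\label{sec:proofs}

\subsection{Preparatory Result}

A delayed toll is paid at a state that differs from the one that caused it, and the resulting error is proportional to the movement. Tolls in turn cause movement. The next lemma shows that for $\eta\le\bar\eta$ these two effects can be bounded together.

For the analysis, extend the data to the times $T+1,\ldots,T+\tau$ by $X_i^t=Y_i$, $f_i^t=0$ and $g_i^t=0$. This changes no earlier decision and creates no flagged pair, and every toll is now paid. With sums over the extended run, define
\begin{align*}
F&=\frac1K\sum_{k,t,i}f_i^t(x_i^{t,k}), &
U&=\frac1K\sum_{k,t,i}\|x_i^{t,k}-x_i^{t-1,k}\|,\\
P&=\frac1K\sum_{k,t}\|p^{t,k}\|_1, &
V&=\frac1K\sum_{(t,k)\text{ flagged}}v^{t,k}.
\end{align*}
By convexity, the applied trajectory has operating cost at most $F$ and movement at most $U$.

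\begin{lemma}\label{lem:main}
Let Assumptions~\ref{ass:convex} and~\ref{ass:scale} hold and let $\eta\le\bar\eta$. Let $z$ be a trajectory, and suppose that either $K=1$ or $v^t(z)=0$ for all $t$. With $Z=J(z)+\eta\sum_t v^t(z)$,
\[
F\le\Big(1+\frac\eps4\Big)Z,\qquad \eta V\le\frac52Z,\qquad U\le\frac{6\beta}\eps Z .
\]
\end{lemma}

\begin{proof}
Keep $z$ constant after time $T$, and let $U_z\le J(z)$ be its movement. Put
\[
C_x=\frac1K\sum_{k,t,i}c_i^{t,k}(x_i^{t,k}),\qquad
C_z=U_z+\frac1K\sum_{k,t,i}c_i^{t,k}(z_i^t).
\]
Apply~\eqref{eq:cumulative} to every copy of every agent. This gives
\begin{equation}
C_x\le C_z,\qquad U\le\beta C_z .
\label{eq:sum}
\end{equation}
There are at most $2KV/\eps$ flagged pairs, and $\sum_i\hat g_{is}^t\le1$ at every point. Hence
\begin{equation}
C_z\le J(z)+B,\qquad\text{where } B=P+2\eta V/\eps .
\label{eq:Cz}
\end{equation}

By~\eqref{eq:request} we can write $C_x-C_z=F-J(z)+\Sigma_p+\Sigma_q$, where $\Sigma_p$ collects the price terms and $\Sigma_q$ the toll terms. We bound both from below.

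If $K=1$, then $\Sigma_p=P=0$. Otherwise $z$ is feasible, so~\eqref{eq:excess} and Lemma~\ref{lem:slack} apply. In both cases
\begin{equation}
\Sigma_p\ge\frac\eps2P-\frac\eta4V .
\label{eq:Sp}
\end{equation}

Now take a flagged pair $(t,k)$ with $q^{t,k}=\eta e_s$. Its contribution to $K\Sigma_q/\eta$ is
\[
\sum_i\big(g_{is}^t(x_i^{t+\tau,k})-g_{is}^t(z_i^{t+\tau})\big).
\]
By the Lipschitz condition, this is at least
\[
v^{t,k}-v^t(z)-G\sum_{u=t+1}^{t+\tau}\sum_i\Big(\|x_i^{u,k}-x_i^{u-1,k}\|+\|z_i^u-z_i^{u-1}\|\Big).
\]
For fixed $k$, each time $u$ lies in at most $\tau$ of these windows. Therefore
\begin{equation}
\Sigma_q\ge\eta V-\eta\sum_t v^t(z)-\eta G\tau\,(U+U_z).
\label{eq:Sq}
\end{equation}
Since $\eta G\tau\le\eps/(8\beta)$, inequalities~\eqref{eq:sum} and~\eqref{eq:Cz} give
\[
\eta G\tau\,(U+U_z)\le\frac\eps8(C_z+U_z)\le\frac\eps4J(z)+\frac\eps8P+\frac\eta4V .
\]
Combining this with~\eqref{eq:Sp}, \eqref{eq:Sq} and $C_x\le C_z$, we obtain
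\begin{equation}
F+\frac\eta2V+\frac{3\eps}8P\le\Big(1+\frac\eps4\Big)Z\le\frac54Z .
\label{eq:key}
\end{equation}
The bounds on $F$ and $V$ follow. The left side of~\eqref{eq:key} is at least $\eps B/4$, so $B\le5Z/\eps$. Then $U\le\beta(Z+B)\le6\beta Z/\eps$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:realtime} and~\ref{thm:mpc}}

For Theorem~\ref{thm:realtime}, apply Lemma~\ref{lem:main} to a trajectory $z$ attaining $J_M^\star$. Since $\eta\le M$, we have $Z\le J_M^\star$. The network pays a penalty only at flagged times, so its total penalty is at most
\[
MV\le\frac{5M}{2\eta}Z\le\Big(\frac52+\frac{40\beta MGD}\eps\Big)Z .
\]
Adding $F$ and $U$, and using $\beta/\eps\ge4$, gives
\[
J_{M,\eps}(x)\le\Big(\frac{15}4+\frac{6\beta}\eps+\frac{40\beta MGD}\eps\Big)Z\le\frac{\beta(7+40MGD)}\eps J_M^\star .
\]

For Theorem~\ref{thm:mpc}, convexity and Lemma~\ref{lem:feas} give
\[
\sum_i g_{is}^t(x_i^t)\le\frac1K\sum_k r_s^{t,k}\le\eps .
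\]
Apply Lemma~\ref{lem:main} to a trajectory attaining $J^\star$, so that $Z=J^\star$. Then $J(x)\le F+U\le7\beta J^\star/\eps$. In both theorems the claim on the operating cost is the bound on $F$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

We need many constraints whose right-hand sides can be chosen independently while one fixed allocation satisfies them all. The following Kashin-type lemma is standard, and we include its short proof.

\begin{lemma}\label{lem:signs}
Let $L\ge1$ and $m=100L$. There are $h_1,\ldots,h_L\in\{\pm1\}^m$ such that, for every $\sigma\in\{\pm1\}^L$, some $\zeta\in[-1,1]^m$ satisfies $h_\ell^\top\zeta/m=\sigma_\ell/(2\sqrt L)$ for all $\ell$.
\end{lemma}

\begin{proof}
Let $\xi_1,\ldots,\xi_m$ be independent and uniform in $\{\pm1\}^L$, and set $(h_\ell)_i=(\xi_i)_\ell$. For a Euclidean unit vector $\alpha$, the sharp Khintchine inequality~\cite{szarek} gives $\E|\alpha^\top\xi_1|\ge1/\sqrt2$. Let $\theta_i$ be further independent uniform signs. Symmetrization and the contraction principle~\cite{ledoux} give
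\[
\E\sup_{\|\alpha\|_2=1}\Big(\E|\alpha^\top\xi_1|-\frac1m\sum_i|\alpha^\top\xi_i|\Big)
\le\frac2m\,\E\Big\|\sum_i\theta_i\xi_i\Big\|_2\le2\sqrt{\frac Lm}=\frac15 .
\]
Since $1/\sqrt2-1/5>1/2$, some realization satisfies $\frac1m\sum_i|\alpha^\top\xi_i|\ge\|\alpha\|_2/2$ for all $\alpha$. The left side is the support function of the compact convex set $\{(h_\ell^\top\zeta/m)_\ell:\zeta\in[-1,1]^m\}$. This set therefore contains the Euclidean ball of radius $1/2$, and in particular $\sigma/(2\sqrt L)$.
\end{proof}

\emph{The instance.} Let $d=\lceil D/2\rceil$ and take two nodes at distance $D$. Every node is at distance at least $d$ from one of them. So one of the two, called the \emph{source}, has at least $N/2\ge m=100L$ nodes at distance at least $d$. Choose $m$ of these as \emph{workers} and number them $1,\ldots,m$.

Each worker has $Y_i=[-1,1]^n$, initial state $0$ and norm $\|\cdot\|_\infty/(2mG)$. Every other agent has $Y_i=\{0\}$. Let $X_i^t=Y_i$ and $f_i^t=0$ throughout. Put
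\[
\lambda=\frac1{4\sqrt L}\ge2\eps,\qquad H=d+\Big\lceil\frac1{MG}\Big\rceil .
\]
The run consists of $nL$ episodes, each lasting $H+w$ steps. They are indexed by $e=(j,\ell)$ with $j\le n$ and $\ell\le L$. During episode $e$, the two coupling inequalities express the equation
\[
y_e(x):=\frac1{2m}\sum_{i=1}^m(h_\ell)_i\,(x_i)_j=\sigma_e\lambda .
\]
The signs $\sigma_e$ are independent and uniform, and the constant $\sigma_e\lambda$ belongs to the data of the source. The function of each worker is $G$-Lipschitz and has oscillation $1/m$, so Assumption~\ref{ass:scale} holds.

Apply Lemma~\ref{lem:signs} to each coordinate $j$. For every choice of signs, this gives one allocation that satisfies the constraints of all episodes. Thus Assumption~\ref{ass:feas} holds with $\Phi=\sum_i\delta_i=1/G$. The planner can move to this allocation at time $1$, and the initial state is infeasible. Hence
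\begin{equation}
0<J^\star\le\frac1{2G}.
\label{eq:opt}
\end{equation}

Let $t_e$ be the first step of episode $e$. The sign $\sigma_e$ is first seen at step $t_e-w$, and only by the source. For any state $x$ independent of $\sigma_e$,
\begin{equation}
\E\,|y_e(x)-\sigma_e\lambda|-\eps\ \ge\ \lambda-\eps\ \ge\ \lambda/2 .
\label{eq:blind}
\end{equation}

\emph{The cost of not knowing the future.} The windows $\{t_e-w,\ldots,t_e+H-1\}$ are disjoint. Let $\bar x$ be the state just before window $e$, which is the initial state for the first episode. It is independent of $\sigma_e$. Let $u_e$ be the total movement in the window.

At each of the last $H$ steps of the window, the violation is at least $|y_e(\bar x)-\sigma_e\lambda|-Gu_e$. Since $MH\ge1/G$, the relaxed cost of the window is at least
\[
u_e+\frac1G\Big[|y_e(\bar x)-\sigma_e\lambda|-\eps-Gu_e\Big]^+\ \ge\ \frac{|y_e(\bar x)-\sigma_e\lambda|-\eps}G .
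\]
Summing over the episodes and using~\eqref{eq:blind},
\begin{equation}
\E J_{M,\eps}\ge\frac{nL\lambda}{2G}=\frac{n\sqrt L}4\cdot\frac1{2G}.
\label{eq:low1}
\end{equation}

\emph{The cost of distance.} Suppose $w<d$. No worker's decision can depend on $\sigma_e$ before step $t_e-w+d$. So~\eqref{eq:blind} applies at each of the first $d-w$ steps of episode $e$. In particular, the tolerance is exceeded with positive probability, which proves the last claim of the theorem. The penalties at these steps give
\begin{equation}
\E J_{M,\eps}\ge nL\,M(d-w)\frac\lambda2=\frac{n\sqrt L}4\,MG(d-w)\cdot\frac1{2G}.
\label{eq:low2}
\end{equation}

Finally, fix a choice of signs for which the expected cost of the policy is at least its average over all choices. Combining~\eqref{eq:opt}, \eqref{eq:low1} and~\eqref{eq:low2} completes the proof.\hfill$\square$

\subsection{Discussion on the Necessity of the Tolerance}

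In a static convex problem with a Slater point, a sufficiently large penalty $M$ is exact~\cite{rsdd}, so no tolerance is needed. The online problem is different. For $\eps=0$, Theorem~\ref{thm:lower} gives a ratio of at least $n\sqrt N/80$, for every $M$ and every finite horizon. The proof of~\eqref{eq:low1} does not use the communication constraints, so this holds for centralized policies too. A positive tolerance is therefore necessary for any ratio independent of $N$.

An additive constant in the definition of the ratio would not change this conclusion. The construction can be repeated with fresh signs, and the planner pays at most $1/G$ per repetition.

\section{Application to Microgrids with Discrete Units}
\label{sec:grid}

\subsection{Microgrid Model}

Let $x_i^t$ be the set-point of a generator or a controllable load. The norm is its ramping cost, $f_i^t$ is a fuel or discomfort cost, and $X_i^t$ describes its current availability. Power balance gives two coupling inequalities, and line limits give further ones. As in~\cite{rsdd}, the demand may be known only at the connection with the main grid. This node plays the role of the source in the lower bound.

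Dividing the balance equation by the total adjustable power makes $\eps$ a fraction of that power. The product $MG$ is unaffected by this scaling. It compares the penalty for one step of imbalance with the cost of ramping by the same amount.

Many devices have only a finite set of modes. We call agent $i$ \emph{discrete} if $Y_i$ is a metric space with at most $Q$ points, where $Q\ge2$, and the metric is its switching cost. For a discrete agent, $X_i^t\subseteq Y_i$ is any nonempty set, $f_i^t$ is any nonnegative function, and $g_i^t$ is subject only to Assumption~\ref{ass:scale}.

\subsection{Performance Guarantees}

Coester and Lee~\cite{coester} prove the following analogue of Proposition~\ref{prop:sellke}. On any metric space with at most $Q$ points there is a randomized rule such that, for every fixed sequence of nonnegative functions, $\E\sum_t\varphi^t(y^t)\le W+b_i$ and the expected movement is at most $c(\ln Q)^2(W+b_i)$. Here $c$ is an absolute constant, and $b_i\ge0$ does not depend on the functions or on their number.

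A discrete agent runs DTCP with this rule, with the metric in~\eqref{eq:envelope}, and with two further changes. It reports the expectation $\E g_i^t(x_i^{t,k})$ over its own randomness. Also, instead of averaging its copies, it draws one of them uniformly at the start and follows it throughout. Different agents use independent randomness.

\begin{corollary}\label{cor:discrete}
Suppose each agent is discrete or satisfies Assumption~\ref{ass:convex}, that Assumption~\ref{ass:scale} holds, and that the data are fixed in advance. Replace $\beta=n+3$ everywhere by $\beta=\max\{n+3,\ c(\ln Q)^2+2\}$. Let $b$ be the sum of the $b_i$ over the discrete agents.
\begin{enumerate}
\item The bounds of Theorem~\ref{thm:realtime}, and under Assumption~\ref{ass:feas} those of Theorem~\ref{thm:mpc}, hold with three changes. Operating cost and movement are taken in expectation, $v^t(x)$ is computed from $\sum_i\E g_i^t(x_i^t)$, and $b$ is added to the cost of the planner.
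\item Suppose $\osc g_{is}^t\le\kappa$ for all $i,s,t$, and let $\alpha\in(0,1)$. With probability at least $1-\alpha$, for all $s$ and $t\le T$,
\[
\sum_i g_{is}^t(x_i^t)\le\sum_i\E g_{is}^t(x_i^t)+\sqrt{\frac\kappa2\ln\frac{ST}\alpha}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By induction over the steps, all reports, flags, prices and requests are deterministic. The guarantee of~\cite{coester} therefore applies to every copy. Apart from that guarantee, the proof of Lemma~\ref{lem:local} uses only the triangle inequality. So~\eqref{eq:cumulative} holds in expectation with $C+b_i$ in place of $C$, and~\eqref{eq:onestep} holds for every outcome.

The proofs of Lemmas~\ref{lem:slack}, \ref{lem:feas} and~\ref{lem:main} use the states only through linear inequalities, with deterministic coefficients, among function values and distances. They remain valid after taking expectations, with $J(z)+b$ and $C_z+b$ in place of $J(z)$ and $C_z$. Following a uniformly random copy gives, in expectation, exactly the average over the copies. This replaces the use of convexity and proves the first claim.

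For fixed $s$ and $t$, the variables $g_{is}^t(x_i^t)$ are independent, and $\sum_i(\osc g_{is}^t)^2\le\kappa$. Hoeffding's inequality and a union bound prove the second claim.
\end{proof}

For $N$ units of comparable size we have $\kappa=O(1/N)$. The additional violation is then at most $\eps$ once $N$ is of order $\eps^{-2}\ln(ST/\alpha)$.

\begin{remark}[Randomization is needed]
For discrete agents, no deterministic policy with horizon $0$ has a ratio independent of $N$. Take $Y_i=\{0,1\}$ with unit switching cost, zero operating costs, $G=1/N$, $M=N$ and $\eps\le1/8$. Let
\[
g_i^t(x)=\big(1/4-|x-x_i^{t-1}|\big)/N ,
\]
where $x_i^{t-1}$ is the previous decision of the policy. If $u$ units switch, the step costs $u+N[1/4-u/N-\eps]^+\ge N/8$. A uniformly random allocation violates a given constraint with probability at most $e^{-N/8}$. So for $T<e^{N/8}$ some fixed allocation satisfies all constraints, at cost at most $N$. The ratio is thus at least $T/8$, which can be exponential in $N$.
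\end{remark}

\section{Conclusions}

We have studied the closed-loop cost of convex constraint-coupled optimization when agents pay for movement, communicate once per sampling time, and have a tolerance $\eps\le1/8$. On every connected graph with at least $4/\eps^2$ nodes, and in the worst case over local norms, the optimal competitive ratio without forecasts is $\Theta(n(1+MGD)/\eps)$. For feasible problems with a known cost bound, forecasts of length $\widetilde O(D/\eps^2)$ enforce the tolerance at all times and reduce the ratio to $\Theta(n/\eps)$.

Three limitations remain. The required horizon is determined only between $\Omega(D)$ and $\widetilde O(D/\eps^2)$. The model charges for changes of state but does not cover general dynamics or hard ramp limits. Finally, we have counted communication rounds and message sizes but have not bounded local computation.

\end{document}
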